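# Lower bounds on empirical error of Heaviside perceptron networks in high dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks with $n$ Heaviside perceptrons and unrestricted weights are studied on data in $\mathcal R^d$ that can be interpolated by a function of variation at most 1 with respect to half-spaces. For large $d$ and $n\le d^a$, the worst-case least error in the normalized $\ell_p$-norm, $1\le p\le\infty$, is shown to have order $\sqrt{\min\{p,d,n\}/n}$, with constants depending only on $a$. So for $d\le n\le d^a$, Barron's supremum norm rate $\sqrt{d/n}$ is optimal, including its dependence on the dimension. For $n$ up to $e^{cd}$, where $c>0$ is an absolute constant, the order is determined within a factor $\ln n$. The same construction shows that separating data with margin $\theta$ can require order $d/\theta^2$ perceptrons, for large $d$ and $d^{-a}\le\theta\le\theta_0(a)$.

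## 1 Introduction

A network used for supervised learning usually has far fewer hidden units than there are training examples. It is therefore useful to know how fast the least empirical error decreases as units are added, and how this speed depends on the number of inputs. Kůrková [9] derived such estimates from a theorem of Barron [3]: a function of $d$ variables with variation at most 1 with respect to half-spaces can be uniformly approximated by $n$ Heaviside perceptrons within $O(\sqrt{d/n})$. Her estimates inherit the factor $\sqrt d$.

For fixed $d$, Barron's rate was improved to $n^{-1/2-1/(2d)}$, with a logarithmic factor by Makovoz [12] and without it by Ma, Siegel and Xu [10]. This exponent is optimal, see [16] and the account in [13]. These results do not decide whether $\sqrt d$ is needed, because their constants depend on $d$. Lower bounds in $\mathcal L_2$ of a probability measure cannot decide it either, since there the error is at most $n^{-1/2}$.

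Related lower bounds are known for sparse convex combinations in $\ell_p$ [14] and for boosting [6], [7], with dictionaries designed for the purpose. Boosting with half-spaces in fixed dimension is studied in [1].

In this paper, we show that the factor $\sqrt d$ is necessary for networks whose size is at least $d$ and at most polynomial in $d$. The network may use any half-spaces and any output weights. The lower bound extends to exponential size with a logarithmic loss. It also determines how much of the factor $\sqrt d$ is needed for each loss function $|y-v|^p$.

## 2 Approximate minimization for data of bounded variation

Let $\mathcal R$ be the set of real numbers. The *Heaviside function* is $\vartheta(t)=1$ for $t\ge0$ and $\vartheta(t)=0$ otherwise, and we put $\operatorname{sgn}=2\vartheta-1$. For $\Omega\subseteq\mathcal R^d$, the set $H_d=H_d(\Omega)$ consists of the functions $\vartheta(a\cdot u+b)$ on $\Omega$. By $span_n\,G$ we denote the linear combinations of at most $n$ elements of $G$.

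A function on $\Omega$ has *$G$-variation at most 1* if it lies in the closure of $conv\,(G\cup-G)$ in the supremum norm. For $G=H_d$, this is *variation with respect to half-spaces*.

For a sample $z=\{(u_i,v_i)\in\mathcal R^d\times\mathcal R,\ i=1,\dots,m\}$ and $1\le p<\infty$, let
$$\mathcal E_{z,p}(h)=\Big(\frac1m\sum_{i=1}^m|h(u_i)-v_i|^p\Big)^{1/p},\qquad \mathcal E_{z,\infty}(h)=\max_i|h(u_i)-v_i|.$$
Thus $\mathcal E_{z,p}^p$ is the empirical error with the loss $|y-v|^p$. Define
$$e_p(d,n)=\sup_z\ \inf_{h\in span_nH_d}\mathcal E_{z,p}(h),$$
where $z$ ranges over the samples interpolated by a function of $H_d$-variation at most 1 on the set of inputs.

A sample with outputs $v_i=\pm1$ has *margin* $\theta>0$ if some function $f$ of $H_d$-variation at most 1 satisfies $v_if(u_i)\ge\theta$ for all $i$. The *classification error* $\mathcal E_z^{cl}(h)$ is the fraction of indices with $v_ih(u_i)\le0$.

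We use Barron's theorem [3] in the form given in [9, Theorem 2.4], with $d+1\le 2d$ absorbed in the constant.

**Theorem 2.1 (Barron)** *There is an absolute constant $C_0$ such that for all $d,n$, every compact $\Omega\subset\mathcal R^d$ and every $f$ of $H_d(\Omega)$-variation at most 1,*
$$\|f-span_nH_d(\Omega)\|_{\sup}\le C_0\sqrt{d/n}.$$

Together with Maurey's sampling argument (cf. [4], [6]), it gives the following known upper bounds.

**Proposition 2.2** *(i) For $1\le p\le\infty$, $e_p(d,n)\le C\sqrt{\min\{p,d,n\}/n}$, where $C$ is an absolute constant.*

*(ii) If $z$ has margin $\theta$, then $\min_{h\in span_nH_d}\mathcal E_z^{cl}(h)\le e^{-n\theta^2/2}$. The minimum is zero when $n>C_0^2d/\theta^2$.*

**Proof.** On the finite set of inputs, $f$ is a convex combination of elements of $H_d\cup-H_d$. Let $h$ be the average of $n$ independent draws from this combination. By Hoeffding's inequality, each of the events $\pm(h(u_i)-f(u_i))\ge\delta$ has probability at most $e^{-n\delta^2/2}$. This gives the first claim of (ii) and, after integration, the bound $C\sqrt{p/n}$. The other bounds follow from Theorem 2.1 and from the choice $h=0$. □

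Our lower bounds hold under the condition
$$n\le(cd/k)^k,\tag{1}$$
where $k$ is a positive integer and $c>0$ is a small absolute constant. They lose a factor $1/k$. Two cases are of most interest:

- If $n\le d^a$, then (1) holds with $k=\lceil2a\rceil$ whenever $d\ge(k/c)^2$.
- If $n\ge2$ and $\lceil\ln n\rceil\le cd/e$, then (1) holds with $k=\lceil\ln n\rceil$.

## 3 Estimates for characteristic functions of hyperplanes

Let $Z_r$ be the set of functions $1_{\{\ell=0\}}$ on $\mathcal R^r$, where $\ell$ is affine. It contains the constants 0 and 1. The *support* of $\ell$ is the set of indices of variables with nonzero coefficients.

We construct a function whose sign is hard to predict by $span_tZ_r$. The argument combines a random restriction with counting, as in Andreev's lower bound for formulas [2].

For positive integers $r,q,t$, let $\mu$ be the following distribution of $y\in\mathbb Z^r$:

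- Each index is put into a set $K$ independently with probability $1/(2q)$.
- For $j\in K$, $y_j$ is uniform on $\{q+1,\dots,q+L\}$, where $L=200\,t\,2^r$.
- For $j\notin K$, $y_j$ is uniform on $\{0,1\}$.

Given $K$, the coordinates are independent. We call $(K,(y_j)_{j\in K})$ the *restriction*. Fixing it turns a function of $y$ into a function on the cube $\{0,1\}^{K^c}$. We write $\langle\cdot,\cdot\rangle_K$ and $\|\cdot\|_K$ for the inner product and norm given by the uniform probability on this cube. Put
$$\Lambda=q\ln(r/q),\qquad\eta=1/100.$$

**Proposition 3.1** *There is an absolute positive integer $C_1$ with the following property. If $r\ge3q$, then for every $K$ there is a set $\mathcal N_K$ of at most $e^{C_1q\Lambda t}$ functions $\{0,1\}^{K^c}\to\{-1,1\}$ such that, for each $h\in span_tZ_r$, with probability at least $1-\eta$ the restriction of $\operatorname{sgn}h$ is within $\|\cdot\|_K$-distance $\eta$ of $\mathcal N_K$.*

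**Proof.** A *description* is a pair $(S,A)$, where $S\subseteq K^c$ and $A\subseteq\{0,1\}^S$ is the zero set of an affine function with support $S$. It specifies a characteristic function on $\{0,1\}^{K^c}$.

If $|S|=l\ge1$, a nonempty $A$ is determined by an affine basis, which has at most $l$ points. So for every $l\ge0$ and every $S$ of size $l$, there are at most $2^{l^2+1}$ sets $A$. Give such a description the weight
$$w(l)=\ln\Big(\tbinom rl\,2^{l^2+l+2}\Big).$$
The sum of $e^{-w}$ over all descriptions is at most $\sum_{l\ge0}2^{-l-1}=1$. Hence at most $e^{W}$ $t$-tuples of descriptions have total weight at most $W$. We take $W=2000\,q\Lambda t$.

For each such tuple, the signs of linear combinations of its $t$ functions form a class of VC-dimension at most $t$. By Haussler's theorem [8], such a class has a subset of size at most $e(t+1)(2e/\varepsilon)^t$ that approximates every member outside a set of probability at most $\varepsilon$. Take $\varepsilon=\eta^2/4$, and let $\mathcal N_K$ be the union of these subsets. As $\Lambda\ge q\ge1$, its size is as claimed.

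Now let $h$ be a linear combination of $1_{\{\ell_1=0\}},\dots,1_{\{\ell_t=0\}}$. Suppose the support of $\ell_i$ contains some $j\in K$. With the rest of the restriction fixed, at most $2^r$ values of $y_j$ allow $\ell_i$ to vanish somewhere on the cube. So, except with probability $t2^r/L=\eta/2$, every term whose support meets $K$ restricts to the zero function. That function has a description of weight $w(0)<2$.

A support of size $l$ avoids $K$ with probability at most $e^{-l/(2q)}$. Since $\binom rl(q/r)^l\le(1+q/r)^r\le e^q$, we have
$$w(l)\le l\ln(r/q)+q+l^2+l+2.$$
Moreover, $le^{-l/(2q)}\le q$ and $l^2e^{-l/(2q)}\le3q^2$. Therefore
$$w(0)+e^{-l/(2q)}w(l)\le\Lambda+9q^2\le10\,q\Lambda.$$

Charge $w(l)$ to each term whose support has size $l$ and avoids $K$, and $w(0)$ to each other term. The expected total charge is at most $10\,q\Lambda t$. By Markov's inequality, it exceeds $W$ with probability at most $\eta/2$. Outside the two exceptional events, the restriction of $h$ is a combination of one of the counted tuples. □

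**Theorem 3.2** *There is an absolute constant $c_1>0$ with the following property. Let $r,k,t$ be positive integers with $t\le(c_1r/k)^k$, and let $\mu$ be defined with $q=2k$. Then there is a finite sum $g=\sum_\nu a_\nu1_{\{\ell_\nu=0\}}$, where the affine functions $\ell_\nu$ have integer coefficients and $\sum_\nu|a_\nu|\le1$, such that for every $h\in span_tZ_r$,*
$$\mu\Big\{|g|\ge\frac{c_1}{k\sqrt t}\ \text{ and }\ gh\le0\Big\}\ge\frac1{1600}.$$

**Proof.** Put $N_0=2(C_1+1)qt$, $N=N_0/\eta^2$ and $M=\binom rq\ge e^\Lambda$. For small enough $c_1$, the hypothesis gives $r\ge k/c_1\ge3q$ and
$$e^{\Lambda/2}=\Big(\frac r{2k}\Big)^k\ge\frac t{(2c_1)^k}\ge\frac{tk}{2c_1}\ge\frac{eN}{\eta^4}.\tag{2}$$
In particular, $N\le M$ and $e^{-\Lambda}<0.001$.

For a $q$-element set $T$ of indices, let
$$\chi_T(y)=\sum_{v=0}^q(-1)^v\,1_{\{\sum_{j\in T}y_j=v\}}.$$
Let $\psi_T$ be the part of this sum with $|v-q/2|\le2\sqrt q$. It has at most $5\sqrt q$ terms.

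If $T$ meets $K$, both functions restrict to zero. The other $\chi_T$ restrict to distinct parity functions, which are orthonormal. Each $T$ avoids $K$ with probability at least $1/2$. By Hoeffding's inequality, $\mu\{\psi_T\ne\chi_T\}\le2e^{-8}$.

Choose distinct sets $T_1,\dots,T_N$ uniformly at random, together with independent uniform signs $\varepsilon_i$. Write $\mathbb E$ for expectation over these choices, and let
$$G=\sum_{i=1}^N\varepsilon_i\psi_{T_i},\qquad G^\circ=\sum_{i=1}^N\varepsilon_i\chi_{T_i}.$$
The restriction of $G^\circ$ depends only on $K$, and $\|G^\circ\|_K\le\sqrt N$. Norms with numerical subscripts refer to $\mu$.

*Size of $G$.* Averaging first over the signs gives
$$0.49N\le\mathbb E\|G\|_2^2\le N,\qquad\mathbb E\|G\|_4^4\le3N^2,\qquad\mathbb E\|G-G^\circ\|_2^2\le2e^{-8}N.$$
By Hölder's inequality,
$$\mathbb E\|G\|_1\ge\frac{(0.49N)^{3/2}}{(3N^2)^{1/2}}\ge0.19\sqrt N,\qquad\mathbb E\|G-G^\circ\|_1\le0.03\sqrt N.\tag{3}$$

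*Correlation with $\mathcal N_K$.* Fix $K$ and $\phi\in\mathcal N_K$, and put $\gamma_T=\langle\chi_T,\phi\rangle_K$. By Bessel's inequality, $\sum_T\gamma_T^2\le1$. Call $T$ *heavy* if $|\gamma_T|>\eta/\sqrt N$. There are at most $N/\eta^2$ heavy sets. By (2), the probability that at least $N_0$ of the $T_i$ are heavy is at most
$$\binom N{N_0}\Big(\frac N{\eta^2M}\Big)^{N_0}\le\Big(\frac{eN}{\eta^4M}\Big)^{N_0}\le e^{-\Lambda N_0/2}=e^{-(C_1+1)q\Lambda t}.$$
If fewer are heavy, then, as the $T_i$ are distinct, the Cauchy–Schwarz inequality gives
$$|\langle G^\circ,\phi\rangle_K|\le\sum_i|\gamma_{T_i}|\le\eta\sqrt N+\sqrt{N_0}=2\eta\sqrt N.$$
The quantity $D_K=\max_{\phi\in\mathcal N_K}|\langle G^\circ,\phi\rangle_K|$ never exceeds $\sqrt N$. So a union bound over $\mathcal N_K$ yields
$$\mathbb ED_K\le(2\eta+e^{-\Lambda})\sqrt N\le0.03\sqrt N.$$

*Correlation with signs of $span_tZ_r$.* Let $\Gamma=\sup_{h\in span_tZ_r}\int G\operatorname{sgn}h\,d\mu$. For each $h$, Proposition 3.1 shows that
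$$\langle G^\circ,\operatorname{sgn}h\rangle_K\le D_K+\eta\sqrt N$$
outside a set of restrictions of probability at most $\eta$. On that set, the inner product is at most $\sqrt N$. Hence
$$\Gamma\le\|G-G^\circ\|_1+\int D_K\,d\mu+2\eta\sqrt N,\qquad\text{and so}\qquad\mathbb E\Gamma\le0.08\sqrt N.\tag{4}$$

*Choice of $G$.* Let $P$ be the minimum over $h\in span_tZ_r$ of $\mu\{|G|\ge\sqrt N/40,\ Gh\le0\}$. It is attained because $\mu$ has finite support. For a minimizing $h$,
$$\|G\|_1-\Gamma\le2\int_{\{Gh\le0\}}|G|\,d\mu\le\frac{\sqrt N}{20}+2\|G\|_2\sqrt P.$$
Taking expectations and using (3), (4) and the Cauchy–Schwarz inequality, we get $0.1\le0.05+2\sqrt{\mathbb EP}$. So $P\ge1/1600$ for some choice of $G$.

For this choice put $g=G/(5\sqrt qN)$. The absolute values of its coefficients sum to at most 1. The threshold $\sqrt N/40$ becomes $1/(200\sqrt{qN})$, which is an absolute constant times $1/(k\sqrt t)$. Decreasing $c_1$ if necessary completes the proof. □

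## 4 Lower bounds on empirical error

We now add $B$ input coordinates of very different magnitudes. Each perceptron will respond to the sign of at most one of them, so a network must divide its units among $B$ copies of the problem of Section 3. Suitable signs then prevent the $B$ errors from cancelling. Summing costs over variables is the idea of Nechiporuk's method [15]. Choosing one group of variables at random and the other against it is familiar from graph discrepancy [5].

Let $y_1,\dots,y_I$ be a list of points of $\mathbb Z^r$, possibly with repetitions, and let $Y$ be the set of these points. Since $Y$ is finite, there is $Q_0$ with the following property: whenever a point of $Y$ lies in the affine hull of a subset of $Y$, it is an affine combination of that subset with coefficients of absolute sum at most $Q_0$.

Given $B$ and $n$, take
$$Q\ge\max\{8,2B,Q_0\},\qquad J=6nB(B+|Y|),$$
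and distinct numbers $\rho_1,\dots,\rho_I\in(1/2,1]$. For $1\le i\le I$, $1\le j\le J$ and $s\in\{-1,1\}^B$, define
$$u(i,j,s)=(x,y_i)\in\mathcal R^{B+r},\qquad x_b=s_b\,\rho_i\,Q^{-jb}\quad(b=1,\dots,B).$$
These points are distinct, because $|x_1|$ determines $i$ and $j$. Let $U$ be the set of all of them.

**Proposition 4.1** *Let $h\in span_nH_{B+r}$. For at least half of the values of $j$, there are a function $h_0$ on $Y$ and functions $h_b\in span_{n_b}Z_r$ with $n_1+\dots+n_B\le n$ such that, for all $i$ and $s$,*
$$h(u(i,j,s))=h_0(y_i)+\sum_{b=1}^Bs_bh_b(y_i).\tag{5}$$

**Proof.** Write a unit as $\vartheta(\alpha\cdot x+\ell(y))$ with $\ell$ affine. For each $b$ with $\alpha_b\ne0$, consider the ratios of $|\alpha_b|Q^{-jb}$ to

- the nonzero numbers $|\alpha_{b'}|Q^{-jb'}$ with $b'\ne b$,
- the nonzero numbers $|\ell(y)|$ with $y\in Y$,
- the number 1.

Call $j$ *regular* if, for every unit of $h$, none of these ratios lies in $[1/Q,Q]$. Each ratio is a constant times $Q^{jl}$ with $l$ a nonzero integer, so it excludes at most three values of $j$. Thus at most $3nB(B+|Y|)=J/2$ values are not regular.

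Fix a regular $j$ and a unit. If $\alpha=0$, the unit contributes only to $h_0$. Otherwise let $b$ maximize $|\alpha_b|Q^{-jb}$, and let $D$ be the maximum. Since $Q\ge2B$, the number $\alpha\cdot x$ has the sign of $\alpha_bs_b$, and
$$D/4\le|\alpha\cdot x|\le2D.$$
Let $Y'=\{y\in Y:|\ell(y)|<D/Q\}$. By regularity, $|\ell(y)|>QD$ on $Y\setminus Y'$. So in all cases
$$|\alpha\cdot x+\ell(y)|\ge D/8.\tag{6}$$
The unit equals $\frac12+\frac12s_b\operatorname{sgn}\alpha_b$ for $y\in Y'$ and $\vartheta(\ell(y))$ otherwise. It is therefore a function of $y$ plus $\frac12s_b\operatorname{sgn}(\alpha_b)1_{Y'}(y)$.

It remains to show that $1_{Y'}$ agrees on $Y$ with an element of $Z_r$. A point $y\in Y$ in the affine hull of $Y'$ has $|\ell(y)|\le Q_0D/Q\le D$, so it belongs to $Y'$. Hence, within the space of affine functions vanishing on $Y'$, those vanishing at a given point of $Y\setminus Y'$ form a proper subspace. Finitely many proper subspaces do not cover the space. So some affine function has zero set exactly $Y'$ in $Y$.

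Grouping the units by their index $b$ gives (5). □

Combining Theorem 3.2 and Proposition 4.1, we obtain the main result.

**Theorem 4.2** *There is an absolute constant $c\in(0,1/2]$ with the following property. Let $d,n,k$ be positive integers with $n\le(cd/k)^k$, let $B\le\min\{n,d/2\}$ be an odd positive integer, and let $\Omega\subseteq\mathcal R^d$ have nonempty interior. Then there are a finite set $U\subset\Omega$ and $f\in conv\,(H_d(\Omega)\cup-H_d(\Omega))$ such that, for every $h\in span_nH_d(\Omega)$, at least a fraction $c\,2^{-B}$ of the points $u\in U$ satisfy*
$$|f(u)|\ge\frac ck\sqrt{\frac Bn}\qquad\text{and}\qquad f(u)h(u)\le0.$$

**Proof.** Put $r=d-B\ge d/2$ and $t=\lfloor2n/B\rfloor$. If $c\le c_1/4$, then $1\le t\le2n\le(c_1r/k)^k$. Let $\mu$ and $g$ be as in Theorem 3.2, and put $\tau=c_1/(k\sqrt t)$ and $\delta=1/1600$.

The probabilities in $\mu$ are rational, so $\mu$ is the empirical distribution of a list $y_1,\dots,y_I$. Construct $U$ from this list. Invertible affine maps preserve half-spaces, so we may assume that $U\subset\Omega$. Define
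$$f(x,y)=\frac1{2B}\sum_{b=1}^B\sum_\nu a_\nu\big(\vartheta(\ell_\nu(y)+x_b)-\vartheta(\ell_\nu(y)-x_b)\big).$$
The absolute values of its coefficients sum to at most 1.

On $U$, each $\ell_\nu(y)$ is an integer and $0<|x_b|<1$. So the difference in parentheses equals $s_b1_{\{\ell_\nu=0\}}(y)$, and
$$f(u(i,j,s))=\frac{g(y_i)}{2B}\sum_{b=1}^Bs_b.\tag{7}$$

Let $h\in span_nH_d$, and fix $j$ for which (5) holds. At least $B/2$ indices $b$ have $n_b\le t$. Let $R(y)$ be the number of $b\in\{1,\dots,B\}$ with $g(y)h_b(y)\le0$ when $|g(y)|\ge\tau$, and let $R(y)=0$ otherwise. By Theorem 3.2, $\int R\,d\mu\ge\delta B/2$. As $R\le B$,
$$\mu\{R\ge\delta B/4\}\ge\delta/4.$$

Fix $i$ with $R=R(y_i)\ge\delta B/4$. Then $R\ge1$ and $|g(y_i)|\ge\tau$. Exactly $B-R$ of the numbers $g(y_i)h_b(y_i)$ are positive. Put $s_b=-1$ for the $\lceil(B-R)/2\rceil$ largest of them, and $s_b=1$ for all other $b$. Then
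$$\sum_bs_b\,g(y_i)h_b(y_i)\le0.$$
The sum $\sum_bs_b$ is odd and at least $R-1\ge0$. Hence
$$\sum_bs_b\ge\max\{1,R-1\}\ge R/2\ge\delta B/8.$$

Let $u_\pm=u(i,j,\pm s)$. By (7), $|f(u_\pm)|\ge\delta\tau/16$. By (5) and (7),
$$f(u_+)h(u_+)+f(u_-)h(u_-)=\Big(\frac1B\sum_bs_b\Big)\sum_bs_b\,g(y_i)h_b(y_i)\le0.$$
So $fh\le0$ at one of the two points.

We have found such a point for at least half of the values of $j$ and, for each of them, for at least a fraction $\delta/4$ of the values of $i$. These points form at least a fraction $(\delta/8)2^{-B}$ of $U$. Since $\tau\ge(c_1/k)\sqrt{B/(2n)}$, the theorem holds for small enough $c$. □

In the corollaries, $c$ is the constant of Theorem 4.2.

**Corollary 4.3** *There are absolute constants $c',C>0$ such that, whenever $n\le(cd/k)^k$:*

*(i) for all $1\le p\le\infty$,*
$$\frac{c'}k\sqrt{\frac{\min\{p,d,n\}}n}\le e_p(d,n)\le C\sqrt{\frac{\min\{p,d,n\}}n}\,;$$

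*(ii) on every compact $\Omega\subset\mathcal R^d$ with nonempty interior, some $f$ of $H_d(\Omega)$-variation at most 1 satisfies*
$$\|f-span_nH_d(\Omega)\|_{\sup}\ge\frac{c'}k\min\Big\{1,\sqrt{\frac dn}\Big\}.$$

**Proof.** The hypothesis implies $d\ge2$. Let $B$ be the largest odd integer not exceeding $\min\{p,n,d/2\}$. Then $B\ge\min\{p,d,n\}/6$.

Take the sample $\{(u,f(u)):u\in U\}$ from Theorem 4.2. For every $h\in span_nH_d$, the error is at least $(c/k)\sqrt{B/n}$ on a fraction $c\,2^{-B}$ of the inputs. As $(c\,2^{-B})^{1/p}\ge c/2$, the lower bound in (i) follows. The same sample with $p=\infty$ gives (ii). The upper bound is Proposition 2.2. □

**Corollary 4.4** *Let $n\le(cd/k)^k$, $\theta>0$ and $\lambda=k^2n\theta^2/c^2$. If $\lambda\le\frac13\min\{n,d/2\}$, then there is a sample $z$ in $\mathcal R^d$ with margin $\theta$ such that*
$$\mathcal E_z^{cl}(h)\ge\frac c4\,2^{-\lambda}\qquad\text{for all }h\in span_nH_d.$$

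**Proof.** Let $B$ be the least odd integer with $B\ge\lambda$. Then $B<\lambda+2$ and $B\le\max\{1,3\lambda\}\le\min\{n,d/2\}$. Also $(c/k)\sqrt{B/n}\ge\theta$. In Theorem 4.2, keep the points of $U$ with $|f(u)|\ge\theta$ and label them by $\operatorname{sgn}f(u)$. All points counted in the theorem are kept, and they are misclassified. □

For example, fix $a>0$ and put $k=\lceil2+4a\rceil$. If $d\ge(k/c)^2$ and $d^{-a}\le\theta\le c/(2k)$, then Corollary 4.4 applies to $n=\lfloor c^2d/(6k^2\theta^2)\rfloor$. With Proposition 2.2 (ii), this shows that the number of perceptrons needed to separate every sample with margin $\theta$ has order exactly $d/\theta^2$ in this range.

The lower bound for real outputs extends to continuous activation functions when the output weights have any bound fixed in advance. A *sigmoidal* $\sigma$ is a nondecreasing function with limits 0 at $-\infty$ and 1 at $+\infty$. The set of functions $\sigma(a\cdot u+b)$ is denoted by $P_d(\sigma)$.

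**Corollary 4.5** *Let $d,n,k,B,\Omega$ be as in Theorem 4.2, let $\sigma$ be a continuous sigmoidal, and let $W>0$. Then $U$ and $f$ can be chosen so that $f$ has $P_d(\sigma)$-variation at most 1 on $U$ and the following holds. If $h\in span_nP_d(\sigma)$ has output weights of absolute sum at most $W$, then*
$$|f-h|\ge\frac c{2k}\sqrt{\frac Bn}$$
*on at least a fraction $c\,2^{-B}$ of $U$.*

**Proof.** No argument of $\vartheta$ in the definition of $f$ vanishes on $U$. Replacing $\vartheta(\cdot)$ by $\sigma(\kappa\,\cdot)$ and letting $\kappa\to\infty$ proves the claim about variation.

Define regular values of $j$ for the units of $h$ as in Proposition 4.1. For a regular $j$ and a unit with $\alpha\ne0$, there are two cases.

- If $D<1/Q$, then $|\alpha\cdot x|\le2/Q$. The unit differs from $\sigma(\ell(y))$ by at most the modulus of continuity of $\sigma$ at $2/Q$.
- If $D>Q$, then by (6) the unit differs from the corresponding Heaviside unit by at most $\max\{\sigma(-Q/8),1-\sigma(Q/8)\}$.

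A continuous sigmoidal is uniformly continuous, so both bounds tend to zero as $Q\to\infty$. Thus $Q$ can be chosen, independently of $h$, so that for each regular $j$ the network is within $\frac c{2k}\sqrt{B/n}$ of a function of the form (5). The proof of Theorem 4.2 uses only this form, and the triangle inequality completes the argument. □

## 5 Discussion

For large $d$ and $d\le n\le d^a$, Corollary 4.3 shows that Barron's theorem can be improved only by a factor depending on $a$. The same holds for the estimate for general continuous functionals in [9, Theorem 2.5], because the functional $h\mapsto\|h-f\|_{\sup}$ has modulus of continuity $\omega(t)=t$.

For a particular loss, the dimension may matter less. With the square loss, the worst-case empirical error has order $1/n$ in this range, whereas [9, Corollary 2.6] gives order $\sqrt{d/n}$. With the loss $|y-v|^p$, the factor multiplying $n^{-1/2}$ in $e_p(d,n)$ grows like $\sqrt p$ until it reaches $\sqrt d$.

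We do not know whether the factor $1/k$ can be removed when $n$ is superpolynomial in $d$. For $n$ up to a small exponential in $d$, it leaves a gap of order at most $\ln n$. Some upper restriction on $n$ is necessary, because of the faster rates for fixed $d$ [10], [12].

The bound on output weights in Corollary 4.5 cannot be dropped for all sigmoidals. With the activation function of Maiorov and Pinkus [11], a fixed number of units fits every finite sample with distinct inputs arbitrarily well.

Finally, our samples are large, their inputs range over many scales, and the function $g$ is obtained probabilistically. The proof does not decide whether $\sqrt d$ is needed when the inputs are restricted to $\{0,1\}^d$.

## References

[1] Alon, N., Gonen, A., Hazan, E., Moran, S. (2021). Boosting simple learners. In: Proceedings of the 53rd ACM Symposium on Theory of Computing.

[2] Andreev, A. E. (1987). On a method for obtaining more than quadratic effective lower bounds for the complexity of π-schemes. Moscow University Mathematics Bulletin 42: 63–66.

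[3] Barron, A. R. (1992). Neural net approximation. In: Proceedings of the 7th Yale Workshop on Adaptive and Learning Systems (pp. 69–72).

[4] Donahue, M. J., Gurvits, L., Darken, C., Sontag, E. (1997). Rates of convex approximation in non-Hilbert spaces. Constructive Approximation 13: 187–220.

[5] Erdős, P., Goldberg, M., Pach, J., Spencer, J. (1988). Cutting a graph into two dissimilar halves. Journal of Graph Theory 12: 121–131.

[6] Freund, Y. (1995). Boosting a weak learning algorithm by majority. Information and Computation 121: 256–285.

[7] Grønlund, A., Larsen, K. G., Mathiasen, A. (2019). Optimal minimal margin maximization with boosting. In: Proceedings of the 36th International Conference on Machine Learning.

[8] Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension. Journal of Combinatorial Theory A 69: 217–232.

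[9] Kůrková, V. (2005). Minimization of empirical error over perceptron networks. In: Adaptive and Natural Computing Algorithms. Springer, Vienna.

[10] Ma, L., Siegel, J. W., Xu, J. (2022). Uniform approximation rates and metric entropy of shallow neural networks. Research in the Mathematical Sciences 9: 46.

[11] Maiorov, V., Pinkus, A. (1999). Lower bounds for approximation by MLP neural networks. Neurocomputing 25: 81–91.

[12] Makovoz, Y. (1998). Uniform approximation by neural networks. Journal of Approximation Theory 95: 215–228.

[13] Mao, T., Siegel, J. W., Xu, J. (2024). Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform. arXiv:2408.10996.

[14] Mirrokni, V., Paes Leme, R., Vladu, A., Wong, S. C. (2017). Tight bounds for approximate Carathéodory and beyond. In: Proceedings of the 34th International Conference on Machine Learning.

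[15] Nechiporuk, E. I. (1966). A Boolean function. Soviet Mathematics Doklady 7: 999–1000.

[16] Siegel, J. W., Xu, J. (2024). Sharp bounds on the approximation rates, metric entropy, and n-widths of shallow neural networks. Foundations of Computational Mathematics 24: 481–537.
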